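# What Bayesian diffusion models generate at large scales: anomalous exponents and the data cost of scale invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian information restricted diffusion (BIRD) model generalizes when each pixel observes fewer than $\ln|\mathcal D|$ nats, where $|\mathcal D|$ is the number of training images. Estimates of how much data this requires have been based on denoising at one noise level at a time. We ask what the model *generates* under this budget, and which pixels each pixel should observe. On power law images, a Bayesian window denoiser discards a fraction of the low frequencies at every noise level, and these losses multiply. Windows proportional to the spectral scale therefore generate the wrong power law, even with infinite data. We compute its exponent exactly. For scale invariant Gaussian images of side $L$, we optimize over all window shapes. When $1\ll\ln|\mathcal D|\ll\ln L$, the best sampler retains a fraction $L^{-(2+\ln 2+o(1))/\ln|\mathcal D|}$ of the peak power, and a sparse log-polar window attains this. Retaining a constant fraction takes polynomially many images with the best windows, and superpolynomially many with square ones. The loss of power persists for a class of non-Gaussian images.

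## 1 Introduction and related work

Local score models denoise each pixel by Bayesian inference from a window around it, and they predict the outputs of trained diffusion models well [2, 3, 4]. Hunt, Kamb and Ganguli [1] placed them in the larger class of BIRD models. They located the boundary of the generalizing phase where the mutual information between image and observation equals $\ln|\mathcal D|$.

They then applied this criterion to images with power spectrum $|k|^{-\alpha}$, where $\alpha=2-\epsilon$ [5]. At noise level $\sigma$, the Wiener filter has radius $L_{spec}=\sigma^{2/\alpha}$, called the spectral scale. Requiring windows of this radius to generalize gives $\ln|\mathcal D|\sim L^\epsilon$ for images of side $L$. This suggests that a fixed dataset suffices when $\epsilon=0$. The link from denoising to generation is Theorem G.2 of [1], which implies that Bayes optimal windows at the spectral scale reproduce the exponent $\alpha$. Windows that grow at other rates are left open there.

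Other work bounds the error of a local denoiser at a single noise level, for power law Gaussians [7] or through conditional mutual information [8]. Gottwald et al. [6] bound the error of the sampler when dependence decays exponentially. To our knowledge, no earlier work determines the spectrum generated under an information budget, or optimizes it over windows. Our contributions are:

(1) We give exact formulas for the *leak*, the amount by which the weights of a window denoiser fall short of summing to one. It is always positive, so the normalization claimed in Theorem G.2 of [1] fails (Sec. 3).

(2) For $\epsilon>0$, we determine the generated spectrum for every schedule of square windows. At the spectral scale it has an anomalous exponent that depends on the sampler. This also settles the case left open in [1] (Sec. 4.1).

(3) We prove that no window shape generates the power law beyond distances of order $(\ln|\mathcal D|)^{1/\epsilon}$, and that squares at the edge of memorization reach this distance (Sec. 4.2).

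(4) For $\epsilon=0$, we find the optimal windows and the sharp loss of power. No fixed dataset suffices (Sec. 5).

(5) We show that the loss also occurs for non-Gaussian gradient models, whose denoisers are nonlinear (Sec. 6).

## 2 Overall framework

**Data.** Let $\lambda(k)=4-2\cos k_1-2\cos k_2$ be the symbol of the lattice Laplacian $-\Delta$. Until Sec. 6, the image $\varphi$ is a centered stationary Gaussian field with covariance $G$ and power spectrum

$$P(k)=\lambda(k)^{-\alpha/2}\ \text{ on }\mathbb Z^2\quad(1<\alpha<2),\qquad P(k)=\frac1{\lambda(k)+L^{-2}}\ \text{ on }(\mathbb Z/L)^2\quad(\alpha=2).$$

The scale invariant case needs a finite image. Our cutoff gives its mean brightness variance $1$.

**Models.** Write $s=\sigma^2$, and let $\phi_s$ be $\varphi$ plus white noise of variance $s$. Pixel $x$ observes $\phi_s$ on $x+\Omega_s$. The window $\Omega_s$ is any finite set, possibly empty, depending measurably on $s$. The *square* of half-width $r\in\mathbb N$ is $\{|z|_\infty<r\}$.

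As in [1, Apps. D.1 and G], we identify a generalizing model with its population denoiser,

$$M_s[\phi_s](x)=\mathbb E[\varphi_x\mid\phi_{s,x+\Omega_s}]=\sum_zK_s(z)\,\phi_s(x+z).$$

The dataset enters through the criterion of [1]. Put $N=\ln|\mathcal D|$, and call a schedule of windows *admissible* if

$$I_s:=I(\varphi;\phi_{s,\Omega_s})\le N\qquad\text{for all }s\ge1 .$$

**Samplers.** Start from white noise of variance $S$ and run

$$d\phi=\frac{1+\eta}{2s}\,\big(M_s[\phi]-\phi\big)\,|ds|+\sqrt\eta\;dB$$

down to $s=1$, where the spectral scale is one pixel. Here $dB$ is white noise of variance $|ds|$. The choices $\eta=0$ and $\eta=1$ give DDIM and DDPM. We take $\eta=0$ unless stated otherwise.

Let $Q(k)$ be the output spectrum as $S\to\infty$. The power $v$ at frequency $k$ obeys $s\,\partial_sv=(1+\eta)(1-\operatorname{Re}\hat K_s(k))v-\eta s$. Setting $\Theta_k(s)=\int_1^s\operatorname{Re}\hat K_u(k)\,du/u$, we get

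$$Q(k)=e^{\Theta_k(\infty)}\quad(\eta=0),\qquad Q(k)=\eta\int_1^\infty\Big(\frac{e^{\Theta_k(s)}}{s}\Big)^{1+\eta}ds\quad(\eta>0).\tag{1}$$

The first formula appears in [1, App. G]. The unrestricted denoiser gives $Q=P+1$.

## 3 Information restriction makes the denoiser leak

Define the *leak* by

$$\delta_s=1-\sum_zK_s(z).$$

A Bayesian pixel gives this weight to the prior mean, as in simple kriging [15]. The unrestricted denoiser stops changing a low frequency once it has been generated. A leaking denoiser keeps shrinking it for the rest of the reverse process.

The covariance $G$ is the Green function of a continuous time random walk $X$ with generator $-(-\Delta)^{\alpha/2}$. On the torus, the walk also dies at rate $L^{-2}$. Start it at the origin, and let $T_\Omega$ be the total time it spends in $\Omega$.

**Lemma 3.1.** *Absorb the walk at rate $1/s$ while it is in $\Omega_s$. Then $K_s(z)$ is the probability of absorption at $z$, and*

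$$\delta_s=\mathbb E\,e^{-T_{\Omega_s}/s}>0.\tag{2}$$

*On the torus, if $\gamma$ is the loop erasure of the unabsorbed walk, then also*

$$\delta_s=\mathbb E_\gamma\,e^{-2I(\varphi_\gamma;\,\phi_{s,\Omega_s})}\ \ge\ e^{-2I_s}.\tag{3}$$

The proof (App. B) uses the classical correspondence between Gaussian fields and random walks [9, 10]. By (3), every admissible window on the torus leaks at least $|\mathcal D|^{-2}$.

The proof of Theorem G.2 in [1] deduces $\sum_zK_s(z)=1$ by sending the noise to zero. However, the window shrinks together with the noise, so the leak does not vanish in that limit.

## 4 BIRD models generate anomalous power laws

In this section $1<\alpha<2$. The proofs are in App. C.

### 4.1 Windows at the spectral scale

Let $T$ be the total time spent in $[-1,1]^2$ by the isotropic $\alpha$-stable process started at $0$, with Lévy exponent $|k|^\alpha$. Define

$$\delta(a)=\mathbb E\,e^{-a^\alpha T}.$$

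This function decreases continuously and strictly from $\delta(0)=1$ to $\delta(\infty)=0$. It satisfies $\delta(a)\asymp a^{-\alpha}$ for $a\ge1$.

**Theorem 4.1.** *Let the windows be squares of half-width $r_s$.*

*(i) For every schedule and all $0<|k|\le1$, DDIM generates*

$$Q(k)\asymp|k|^{-\alpha}\exp\Big(-\int_1^{|k|^{-\alpha}}\delta_s\,\frac{ds}s\Big),$$

*with constants depending only on $\alpha$.*

*(ii) Suppose $r_s/L_{spec}\to a\in[0,\infty]$ as $s\to\infty$. Then for every $\eta\ge0$, as $k\to0$,*

$$Q(k)=|k|^{-\alpha'+o(1)},\qquad\alpha'=\alpha\max\{0,\;1-(1+\eta)\,\delta(a)\}.$$

No finite multiple of the spectral scale gives the right exponent. DDPM loses twice as much of the exponent as DDIM, until its exponent reaches zero at $\delta(a)=1/2$. Windows that grow more slowly than $L_{spec}$ give exponent $0$, and windows that grow faster give exponent $\alpha$.

### 4.2 Windows at the edge of memorization

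**Theorem 4.2.** *Let $N$ exceed a constant depending on $\alpha$, and put $\xi=N^{1/\epsilon}$. Every admissible schedule, with windows of any shape, satisfies*

$$Q(k)\le C\,\xi^\alpha\qquad\text{for all }k.$$

*The largest admissible squares give $Q(k)\asymp\min\{|k|^{-\alpha},\xi^\alpha\}$ for $0<|k|\le1$.*

So generating the power law out to distance $L$ requires $\ln|\mathcal D|\gtrsim L^\epsilon$, and this much is enough. The estimate of [1] is thus correct when $\epsilon>0$. It is attained because, at low noise, the largest admissible squares are much wider than $L_{spec}$, which makes their leaks summable.

## 5 The data cost of scale invariance

Now let $\alpha=2$. Since $K_s\ge0$, the generated spectrum peaks at $k=0$. The peak of the true spectrum is $L^2$. Let $Q_{\rm all}$ be the largest value of $\max_kQ(k)$ over all admissible schedules. Let $Q_{\rm sq}$ be the largest value over those whose windows are squares or empty.

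### 5.1 The largest power that a dataset can support

**Theorem 5.1.** *Let $L\to\infty$.*

*(i) If $N\to\infty$ and $N=o(\ln L)$, then*

$$\frac{Q_{\rm all}}{L^2}=\exp\Big(-\big(2+\ln2+o(1)\big)\frac{\ln L}{N}\Big),\qquad \frac{Q_{\rm sq}}{L^2}=\exp\Big(-\big(1+o(1)\big)\frac{\ln L\,\ln N}{N}\Big).$$

*(ii) If $N=A\ln L$ for a fixed $A>0$, then there are constants $c,C>0$ depending on $A$ such that*

$$Q_{\rm all}\ge cL^2,\qquad Q_{\rm sq}\le CL^2(\ln L)^{-c}.$$

A constant fraction of the peak power can therefore be generated if and only if $|\mathcal D|\ge L^{\Omega(1)}$. With square windows, no polynomial suffices. The upper bounds apply to every frequency, so all modes whose true power exceeds them are suppressed.

Two effects separate this from the conclusion of [1]. First, the information in a window contains a factor $\ln\sigma$, with one contribution from each octave of detail hidden under the noise. The scaling theorem of [1] assumes bounded pixel variance and does not see this factor. Second, the leak accumulates over all octaves.

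### 5.2 The optimal window is log-polar

Define the *weight* of a window as $w=|\Omega|/(2\pi s)$, and put $\ell=\ln(L/\sigma)$. For $1\le\sigma\le L$, App. B shows that

$$w(\ln\sigma-C_0)\le2I_s\le w(\ln L+C_0).\tag{4}$$

Every window of weight at most $w_0:=2N/(\ln L+C_0)$ is therefore admissible.

**Theorem 5.2.** *In the regime of Theorem 5.1(i), fix $m>0$ and let $\ell=m/w_0$. The smallest leak of an admissible window converges to*

$$F(m)=\begin{cases}1/(1+m),&m\le1,\\[2pt] \tfrac12e^{1-\sqrt m},&m\ge1.\end{cases}$$

For $m\le1$, a compact window is optimal. For $m>1$, the window we construct puts a fraction $m^{-1/2}$ of its pixels at distance about $\sigma$. It spreads the rest equally over the octaves out to distance $\sigma(L/\sigma)^{1-1/\sqrt m}$. Its density thus falls as the inverse square of distance, as in log-polar models of the retina [17].

The constant in Theorem 5.1 is $\int_0^\infty F=2+\ln2$. A square has leak close to $1/(1+m)$ for every $m$, and the divergence of that integral produces the extra factor $\ln N$. Both theorems are proved in App. D.

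## 6 The loss persists for non-Gaussian images

Let $1<\alpha\le2$, and let $j(x-y)$ be the jump rates of $-(-\Delta)^{\alpha/2}$ on $(\mathbb Z/L)^2$. Consider images with density proportional to

$$\exp\Big(-\sum_{\{x,y\}}j(x-y)\,U(\varphi_x-\varphi_y)-\tfrac12L^{-\alpha}\|\varphi\|^2\Big),$$

where $U$ is smooth and even, with $1/B\le U''\le B$. By the Brascamp–Lieb [19] and Cramér–Rao inequalities, their spectrum is within a factor $B$ of $(\lambda^{\alpha/2}+L^{-\alpha})^{-1}$.

**Theorem 6.1.** *Let each pixel use its own window, of any shape, within distance $AL_{spec}$ of itself, where $A\ge1$. Run DDIM from any $S\ge1$. There are $c,C>0$, depending only on $\alpha,A,B$, such that:*

*(i) If $\alpha<2$, the sum of the generated image over any $R\times R$ box, $R\le L$, has variance at most $CR^{2+\alpha-c}$. For the data this variance has order $R^{2+\alpha}$.*

*(ii) If $\alpha=2$ and every window carries at most $N\ge1$ nats, the generated mean brightness has variance at most $CL^{-c/N}$. For the data it has variance $1$.*

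The proof (App. E) shows that each row of the denoiser's Jacobian is again an absorption law, at every input. The bounds therefore remain valid after the sampler has drifted away from the forward process.

## 7 Discussion

A small bias in a denoiser becomes a power law error when it is repeated over many octaves. This changes the generated exponent at the spectral scale, and it imposes a growing data requirement on scale invariant images. It also gives a reason to generate at the edge of memorization: by (2), enlarging a window can only reduce its leak.

The theory has limitations. It treats the population denoiser under the budget of [1], and does not analyze finite sample fluctuations around it. The results are asymptotic, and the effects may be small at ordinary image sizes. The log-polar window maximizes the peak of the spectrum, and we do not claim that it is best at every frequency. Finally, the bounds concern observations of raw pixels. Channels that pool pixels, or models that enforce equivariance to brightness shifts, need not obey them.

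# Appendices

## A Notation and background

The constants $c,C>0$ may change from line to line. On the torus, $|z|$ denotes the distance to the origin. We write $\operatorname{mmse}(s)$ for the average of $sP/(s+P)$ over frequencies. It is the posterior variance of one pixel given the whole noisy Gaussian image.

We use the following standard estimates.

**The case $\alpha<2$.** Fourier inversion gives

$$0\le G(z)\le C(1+|z|)^{\alpha-2},\qquad|\nabla G(z)|\le C(1+|z|)^{\alpha-3},\qquad\mathbb P(X_u=z)\le Cu^{-2/\alpha}.$$

The walk leaves the square of half-width $r$ by time $u$ with probability at most $Cu/r^\alpha$ [14]. Also $\operatorname{mmse}(s)\asymp1$ for $s\ge1$.

**The case $\alpha=2$.** We have

$$G(z)=\frac1{2\pi}\ln\frac L{1+|z|}+O(1),\qquad\operatorname{mmse}(s)=\frac{\ln\sigma}{2\pi}+O(1)\quad(1\le\sigma\le L).\tag{5}$$

For the walk without death, we use three facts [9, Ch. 6]:

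- It exits a disc of radius $\rho$ in mean time $O(\rho^2)$.
- Its Green function in that disc is $\frac1{2\pi}\ln\frac\rho{1+|x-z|}+O(1)$ for $|x|,|z|\le\rho/2$.
- From distance $2\rho$, it reaches distance $\rho'\ge4\rho$ before distance $\rho$ with probability at least $c/\ln(\rho'/\rho)$.

## B The leak and the information in a window

**Proof of Lemma 3.1.** Let $V=\mathbf 1_\Omega/s$, and let $G_V$ be the Green function of the absorbed walk. Its absorption law is $K(z)=G_V(0,z)V(z)$. The resolvent identity $G_V=G-G_VVG$ gives

$$sK=\mathbf 1_\Omega\,(G-K*G),\qquad0\le G-K*G\le G.\tag{6}$$

The equality is the system of normal equations for regressing $\varphi_0$ on $\phi_{s,\Omega}$, so $K=K_s$. Given its path, the walk escapes absorption with probability $e^{-T_\Omega/s}$. Since $T_\Omega$ has finite mean, (2) follows.

On the torus, $G_V$ is the posterior covariance, and its inverse is $H=-\Delta+L^{-2}+V$. Expanding the cofactor in Cramer's rule and applying Jacobi's identity for complementary minors gives

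$$G_V(0,z)=\sum_{\gamma:0\to z}\frac{\det H_{\gamma^c}}{\det H}=\sum_{\gamma:0\to z}\det(G_V)_\gamma .$$

The sums are over self-avoiding paths, and subscripts denote principal submatrices. Summing over the place of death gives $\delta=L^{-2}\sum_\gamma\det(G_V)_\gamma$.

When $V=0$, the terms $L^{-2}\det G_\gamma$ sum to one and are the law of the loop erasure [9, Ch. 9]. Finally,

$$\det(G_V)_\gamma/\det G_\gamma=e^{-2I(\varphi_\gamma;\phi_{s,\Omega})}\ge e^{-2I_s}.\qquad\square$$

By (6), we also have

$$1-\delta_s\le\frac1s\sum_{z\in\Omega_s}G(z).\tag{7}$$

The I-MMSE identity [18] states that $2I_s$ is the integral, over noise precisions from $0$ to $1/s$, of the total mean posterior variance of the pixels in the window. Each of these variances lies between $\operatorname{mmse}(s)$ and $G(0)$. Hence

$$\frac{|\Omega_s|}s\operatorname{mmse}(s)\le2I_s\le\frac{|\Omega_s|}s\,G(0).\tag{8}$$

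Together with (5), this proves (4).

## C The generated spectrum for $\alpha<2$

**Lemma C.1.** *Let $q=|k|s^{1/\alpha}$. For every square window,*

$$|\hat K_s(k)-(1-\delta_s)|\le Cq^{1/2}\quad(q\le1),\qquad|\hat K_s(k)|\le Cq^{-1/2}\quad(q\ge1).$$

**Proof.** Put $a=r/s^{1/\alpha}$. The position of the walk at an independent exponential time of mean $s$ has Fourier transform $W=1/(1+s\lambda^{\alpha/2})$. Use this time as the absorption clock. The position is then the absorption point unless the walk first leaves the square. Therefore

$$|\hat K_s-W|\le Ca^{-\alpha},\qquad\delta_s\le Ca^{-\alpha}.\tag{9}$$

Since $K_s$ is supported in the square, $|\hat K_s(k)-(1-\delta_s)|\le Cr|k|=Caq$.

Next, take discrete gradients in (6). Edges inside the square contribute at most $C\sup_x\sum_{z\in\Omega}|\nabla G(z-x)|\le Cr^{\alpha-1}$. The $O(r)$ boundary edges contribute $O(r^{\alpha-2})$ each. Thus $\|\nabla K_s\|_1\le Cr^{\alpha-1}/s$, and so $|\hat K_s(k)|\le Ca^{\alpha-1}/q$.

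The two quantities in the lemma are consequently at most

$$C\min\{aq,\ a^{-\alpha}+q^\alpha\}\qquad\text{and}\qquad C\min\{a^{\alpha-1}/q,\ a^{-\alpha}+q^{-\alpha}\}.$$

Split into cases at $a=q^{-1/2}$ and at $a=q^{1/2}$, respectively. $\square$

**Proof of Theorem 4.1.** Put $s_k=|k|^{-\alpha}$. The errors in Lemma C.1 are integrable against $ds/s$. Hence, uniformly in $s$,

$$\Theta_k(s)=\int_1^{\min(s,s_k)}(1-\delta_u)\frac{du}u+O(1).\tag{10}$$

With (1), this proves (i).

For (ii), we first show that $\delta_s\to\delta(a)$. When $a=\infty$ this follows from (9). When $a=0$ it follows from (7), which gives $1-\delta_s\le Cr_s^\alpha/s$.

Otherwise $r=r_s\to\infty$. The processes $X_{r^\alpha u}/r$ converge to the stable process, because their Lévy exponents converge. The limit spends no time on the boundary of the square, so occupation times up to any fixed rescaled time $u_0$ converge in law. The rescaled occupation after $u_0$ has mean at most $Cu_0^{1-2/\alpha}$. Thus $T_{\Omega_s}/r^\alpha\to T$ in law, and (2) gives the claim.

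Now (10) reads $\Theta_k(s)=(1-\delta(a))\ln\min(s,s_k)+o(\ln s_k)$, uniformly in $s$. This proves the case $\eta=0$. For $\eta>0$, (1) gives

$$Q(k)=s_k^{o(1)}\int_1^\infty\Big(\frac{\min(s,s_k)^{1-\delta(a)}}s\Big)^{1+\eta}ds=s_k^{\max\{0,\,1-(1+\eta)\delta(a)\}+o(1)}.\qquad\square$$

The function $\delta(a)$ is continuous and strictly decreasing because $0<T<\infty$ almost surely. The upper bound $\delta(a)\le Ca^{-\alpha}$ follows from (9).

For the lower bound, use transience to fix a distance beyond which the process avoids the square forever with probability at least $1/2$. At time $a^{-\alpha}\le1$, it is beyond that distance with probability at least $ca^{-\alpha}$. Hence $\mathbb P(T\le a^{-\alpha})\ge ca^{-\alpha}$, and so $\delta(a)\ge ca^{-\alpha}$.

**Proof of Theorem 4.2.** By (8), an admissible window has at most $CNs$ pixels. Any set satisfies $\sum_{z\in\Omega}G(z)\le C|\Omega|^{\alpha/2}$. Hence (7) gives

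$$|\hat K_s(k)|\le1-\delta_s\le\min\{1,\ C(\xi^\alpha/s)^{\epsilon/2}\}.$$

Integrating gives $\ln Q(k)\le\ln\xi^\alpha+C$.

By (8), the largest admissible square has $r_s\asymp\sqrt{Ns}$. For this square, (9) also gives $\delta_s\le C(s/\xi^\alpha)^{\epsilon/2}$. Inserting both bounds into (10) gives $\ln Q(k)=\ln\min(s_k,\xi^\alpha)+O(1)$. $\square$

## D Optimal windows for scale invariant images

By (7), $1-\delta_s\le L^2/s$. Since $ds/s=-2\,d\ell$, formula (1) becomes

$$\ln\frac{L^2}{Q(0)}=2\int_0^{\ln L}\delta\;d\ell+O(1).\tag{11}$$

We may therefore minimize the leak separately at each noise level. There are finitely many windows, so the minimizer can be chosen measurably.

Let $h_V(x)$ be the probability of escaping absorption when the walk starts at $x$. Then

$$(1+GV)h_V=1,\qquad(1+GV)G_V(\cdot,0)=G.\tag{12}$$

The inverse $(1+GV)^{-1}=1-G_VV$ has norm at most $2$ on $\ell^\infty$, because $G_VV$ is substochastic.

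Fix a small absolute constant $w_1>0$. For $w\le w_1$ and $\sigma\le\rho\le L/8$, a *ring* of radius $\rho$ and weight $w$ is a set of $n=\lfloor2\pi sw\rfloor$ pixels in $\{\rho\le|z|<2\rho\}$, at mutual distances at least $c\rho/\sqrt n$. A subset of a square grid provides one.

The spacing implies $\sum_z\ln^+\frac\rho{1+|x-z|}\le C(n+\ln L)$ for every $x$. Hence (5) gives, uniformly in $x$,

$$\frac1s\sum_{z\in\text{ring}}G(x-z)=w\ln\frac L{\max(|x|,\rho)}+O\Big(w+\frac{\ln L}s\Big).\tag{13}$$

### D.1 Proof of Theorem 5.2

In this regime $w_0\to0$, $\ell\to\infty$ and $\ell=o(\ln L)$. By (4), every admissible window has weight at most $(1+o(1))w_0$.

**Step 1: a one dimensional problem.** We define a measure $\mu$ of mass $m$ on $[0,1)$, and functions $\psi,\chi$ on $[0,1]$.

If $m\le1$, let $\mu$ be an atom at $0$, and put

$$\psi(v)=1+mv,\qquad\chi(v)=\frac{1-v}{1+m}.$$

If $m>1$, put $\beta=\sqrt m$ and $v_1=1-1/\beta$. Let $\mu$ have an atom of mass $\beta$ at $0$, and density $\beta^2$ on $(0,v_1)$. On $[0,v_1]$, put

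$$\psi(v)=e^{\beta v},\qquad\chi(v)=\frac{e^{-\beta v}}{2\beta},$$

and extend both along their tangent lines at $v_1$. Similar extremal potentials occur in Sturm–Liouville eigenvalue problems [16].

In both cases $\psi''=\mu\psi$ and $\chi''=\mu\chi$, with slopes $\psi'(0-)=0$ and $\chi'(0-)=-1$. Also $\psi(0)=1$, $\chi(1)=0$ and $\psi(1)=1/F(m)$. Define

$$\mathcal Tf(v)=\int\big(1-\max(v,v')\big)f(v')\,\mu(dv').$$

Integrating the differential equations twice gives

$$(1+\mathcal T)\psi=\psi(1),\qquad(1+\mathcal T)\chi=1-v.\tag{14}$$

The product $\chi\psi$ attains its maximum at every point of the support of $\mu$. For $m\le1$, it is decreasing. For $m>1$, it equals $1/(2\beta)$ up to $v_1$, and $(1-\beta^2(v-v_1)^2)/(2\beta)$ afterwards.

**Step 2: the window.** Let $\Omega^*$ be the union, over integers $i\ge0$, of rings of radius $\sigma e^i$ and weight $\ell^{-1}\mu([i/\ell,(i+1)/\ell))$. The support of $\mu$ stays away from $1$, so the nonempty rings have radius at most $L/8$ for large $L$. The total weight is at most $m/\ell=w_0$. Thus $\Omega^*$ is admissible.

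Put $V^*=\mathbf 1_{\Omega^*}/s$ and $v(x)=\ell^{-1}\ln^+(|x|/\sigma)$. Summing (13) over the rings shows that, for each fixed Lipschitz function $f$,

$$GV^*(f\circ v)=(\mathcal Tf)\circ v+o(1)\quad\text{uniformly}.$$

By (5), $G=\frac\ell{2\pi}(1-v)+E+O(1)$, where $E(x)=\frac1{2\pi}\ln^+\frac\sigma{1+|x|}$. The function $E$ vanishes on $\Omega^*$, so $(1+GV^*)E=E$. Compare (12) with (14), and use the bound on $(1+GV^*)^{-1}$. Uniformly in space,

$$h_{V^*}=\frac{\psi(v)}{\psi(1)}+o(1),\qquad G_{V^*}(\cdot,0)=\frac\ell{2\pi}\big(\chi(v)+o(1)\big)+E.\tag{15}$$

In particular, the leak $h_{V^*}(0)$ tends to $F(m)$.

**Step 3: no window does better.** Reweight the law of the walk by $\exp(-\int V^*(X_u)\,du)$, and normalize. By the Markov property and (15), the expected time spent at $z$ becomes

$$\tau(z)=\frac{G_{V^*}(0,z)\,h_{V^*}(z)}{h_{V^*}(0)}=\frac\ell{2\pi}\big((\chi\psi)(v(z))+o(1)\big)+O(E(z)).$$

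For any admissible $V=\mathbf 1_\Omega/s$, Jensen's inequality under this law gives

$$\frac{h_V(0)}{h_{V^*}(0)}\ge\exp\Big(-\sum_z(V-V^*)(z)\,\tau(z)\Big).$$

The sum $\sum VE$ is largest when $\Omega$ consists of the pixels nearest the origin. It is therefore $O(w_0\ln(1/w_0))=o(1)$. Since $\frac\ell{2\pi}\sum V\le m+o(1)$, we obtain

$$\sum V\tau\le m\max(\chi\psi)+o(1).$$

On the other hand, Step 1 gives

$$\sum V^*\tau=\int\chi\psi\,d\mu+o(1)=m\max(\chi\psi)+o(1).$$

Hence $h_V(0)\ge F(m)-o(1)$, uniformly over admissible windows. $\square$

### D.2 Two uniform estimates

**Lemma D.1.** *Let $w\le w_1$ and $\ln^2L\le\sigma\le L$, with $L$ large. Some window of weight at most $w$ has $\delta\le Ce^{-c\sqrt{w\ell}}$.*

**Proof.** We may assume $w\ell\ge4$. Put $J=\lfloor\sqrt{w\ell}\rfloor$ and $b=\ell/J$, so that $b\ge\sqrt{w\ell}/w$. Let $\rho_i=\sigma e^{ib}$. For $0\le i\le J-2$, take a ring of radius $\rho_i$ and weight $1/b$. The total weight is at most $J/b\le w$.

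First ignore death. Let $T_i$ be the time spent in ring $i$ before reaching distance $\rho_{i+1}$. The computation in (13) applies to the Green function of the disc. From any start within distance $2\rho_i$, it gives

$$\mathbb E\,T_i/s=1+O(1/b)+o(1)\in[\tfrac12,2].$$

The Markov property then gives $\mathbb E(T_i/s)^2\le8$. By the Paley–Zygmund inequality, $\mathbb E\,e^{-T_i/s}\le1-c$.

Apply this at the first passage to each radius $\rho_i$. The walk reaches distance $\rho_{J-1}=Le^{-b}$ unabsorbed with probability at most $(1-c)^{J-1}$. It dies before reaching that distance with probability at most $Ce^{-2b}$. The leak is at most the sum of these two bounds. $\square$

**Lemma D.2.** *For $1\le\sigma\le L$, a square of weight $w\le w_1$ has*

$$\delta=\frac{1+O(w\ln(1/w))}{1+w\ell}.$$

**Proof.** For $x\in\Omega$, (5) gives $\sum_{z\in\Omega}|G(x-z)-\frac1{2\pi}\ln(L/r)|\le C|\Omega|$. By (12), the oscillation of $h_V$ on $\Omega$ is then at most $Cw\max_\Omega h_V$. Thus $h_V=(1+O(w))\delta$ on $\Omega$.

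Substituting into (12) gives $\delta=(1+O(w))/(1+w\ln(L/r))$. Finally, $r\asymp\sigma\sqrt w$. $\square$

### D.3 Proof of Theorem 5.1

Put $w=\min(w_0,w_1)$.

**Low noise.** We show that suitable squares make the range $\sigma<\ln^2L$ contribute $o(1/w)$ to (11). This range has length $2\ln\ln L$ in $\ell$. If $N\le\sqrt{\ln L}$, the bound $\delta\le1$ suffices.

Otherwise a single pixel is admissible, since it carries at most $\frac12\ln(1+G(0))$ nats. For $s\le1/w$, its leak is at most $s/G(0)\le C/(w\ln L)$. For $s>1/w$, some square has weight in $[w/9,w]$, and Lemma D.2 gives the same bound. The contribution is $O(\ln\ln L/(w\ln L))=o(1/w)$.

**All windows.** In regime (i), substitute $m=w_0\ell$ in (11). Theorem 5.2 gives pointwise convergence of the smallest leak, and Lemma D.1 gives an integrable bound outside the low noise range. By dominated convergence,

$$\ln\frac{L^2}{Q_{\rm all}}=\frac{2+o(1)}{w_0}\int_0^\infty F(m)\,dm=\big(2+\ln2+o(1)\big)\frac{\ln L}N.$$

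In regime (ii), $w$ is bounded below. Lemma D.1 then bounds (11) by a constant.

**Squares, regime (i).** For $\sigma\ge\ln^2L$, there is an admissible square of weight $(1-o(1))w_0$. By Lemma D.2, the minimum of (11) is at most

$$(2+o(1))\,\frac{\ln(1+w_0\ln L)}{w_0}=(1+o(1))\,\frac{\ln L\,\ln N}N.$$

Conversely, fix $\theta\in(0,1)$. For $\ell\le\theta\ln L$, (4) bounds every admissible weight by $(1+o(1))w_0/(1-\theta)$. By Lemma D.2, this range contributes at least $(1-\theta-o(1))\ln L\ln N/N$. Let $\theta\to0$.

**Squares, regime (ii).** For $\sqrt L\le\sigma\le L$, (4) confines an admissible square to a disc of radius $\rho=C\sigma$. Suppose $\rho\le L/16$. With probability at least $c/\ell$, the walk without death does the following in order:

1. It reaches distance $2\rho$ within time $C\rho^2$.
2. It reaches distance $L/4$ without returning to the disc.
3. It stays outside the disc for a further time $L^2$.

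Its independent lifetime is at most $L^2$ with probability $1-1/e$. On these events, $T_\Omega\le Cs$. By (2), $\delta\ge c/\ell$ for $C\le\ell\le\frac12\ln L$. Hence (11) is at least $c\ln\ln L-C$. $\square$

## E Proof of Theorem 6.1

### E.1 The Jacobian is an absorption law

Fix any input, and let $\Omega$ be the window of pixel $x$. The Jacobian of the denoiser is

$$K(x,z)=s^{-1}\,\mathbf 1_\Omega(z)\operatorname{Cov}(\varphi_x,\varphi_z\mid\phi_{s,\Omega}).$$

The Hessian of the posterior energy is a graph Laplacian with conductances $j\,U''$, plus the diagonal term $L^{-\alpha}+\mathbf 1_\Omega/s$.

The Helffer–Sjöstrand representation [11, 12] expresses this covariance as the expected time spent at $z$ by a walk started at $x$. The walk's jump rates are these conductances, evaluated along the stationary Langevin dynamics of the posterior. It is killed at the rate given by the diagonal term. Thus $K(x,\cdot)$ is an absorption law, and its missing mass is again $\mathbb E\,e^{-T_\Omega/s}$.

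The rates are symmetric and at least $j/B$, so Nash's argument [13] applies. Splitting Parseval's sum at frequency $q$ gives

$$\|f\|_2^2\le C(q^2+L^{-2})\|f\|_1^2+Cq^{-\alpha}\langle f,(-\Delta)^{\alpha/2}f\rangle.$$

Fix the Langevin trajectory and omit all killing. The squared $\ell^2$ norm $y$ of the walk's law obeys $y'\le-cy^{1+\alpha/2}$ whenever $y\ge CL^{-2}$. Hence $y(u)\le C(u^{-2/\alpha}+L^{-2})$.

The same bound holds with time reversed. Apply Cauchy–Schwarz at time $u/2$, and restore death at rate $L^{-\alpha}$. This gives

$$\mathbb P(X_u=z)\le Cu^{-2/\alpha}e^{-u/(2L^\alpha)}.\tag{16}$$

**Size of a row.** Split $K(x,\cdot)$ according to whether absorption occurs before or after time $s$. By (16), the first part has $\ell^2$ norm at most $Cs^{-1}\int_0^su^{-1/\alpha}du\le C/L_{spec}$. The second part has mass at most $1$, and its entries are at most $s^{-1}$ times the integral of (16) over $u>s$. Therefore

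$$\|K(x,\cdot)\|_2\le C\kappa_\sigma/L_{spec}.\tag{17}$$

Here $\kappa_\sigma=1$ if $\alpha<2$, and $\kappa_\sigma=\sqrt{1+\ln(L/\sigma)}$ if $\alpha=2$ and $\sigma\le L$. If $\alpha=2$ and $\sigma>L$, integrating the square root of (16) over all times gives (17) with $\kappa_\sigma=L/\sigma$.

**Leak for $\alpha<2$.** By (16), $\mathbb E\,T_\Omega\le C|\Omega|^{\alpha/2}\le Cs$. By Jensen's inequality, every leak is at least a constant $\delta_0\in(0,1)$.

**Leak for $\alpha=2$.** Put $b=\ln L/(2N)$, and suppose $b\ge1$. By the Cramér–Rao inequality, each posterior pixel variance is at least $\operatorname{mmse}(s)/B$. The argument for (8) then gives $|\Omega|\le Cs/b$ whenever $0\le\ell\le b$. On this range, (16) yields

$$\mathbb E\,T_\Omega\le C|\Omega|\ln\frac{eL^2}{|\Omega|}\le C\,\frac sb\,(1+\ell+\ln b)\le Cs.$$

So every leak is at least a constant $\delta_0$ for $Le^{-b}\le\sigma\le L$.

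In either case, let $\underline\delta(\sigma)$ equal $\delta_0$ where this bound has been proved, and $0$ elsewhere. Put $D_\sigma=\exp(-\int_1^\sigma\underline\delta(\sigma')\,d\ln\sigma')$.

### E.2 Propagating the leak through the sampler

Let $f$ be the indicator of an $R\times R$ box. Let $g_\sigma$ be the gradient of the final box sum with respect to the state at noise level $\sigma$. DDIM reads $d\phi/d\ln\sigma=\phi-M[\phi]$, so

$$\frac{dg}{d\ln\sigma}=K^\top g-g,\qquad g_1=f.$$

Consequently $g_\sigma\ge0$ and $\|g_\sigma\|_1\le R^2D_\sigma$.

Put $r_\sigma=A\sigma^{2/\alpha}$. If $r_\sigma\le L$, partition the torus into cells with sides comparable to $r_\sigma$. For one cell, let $\omega(x)=\exp(-\operatorname{dist}(x,\text{cell})/r_\sigma)$. At any level $\sigma'\le\sigma$,

$$K\omega\le(1-\underline\delta)\,e^{r_{\sigma'}/r_\sigma}\,\omega\le\big(1-\underline\delta+2r_{\sigma'}/r_\sigma\big)\,\omega.$$

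Since $\int_1^\sigma(r_{\sigma'}/r_\sigma)\,d\ln\sigma'\le1$, we get $\langle g_\sigma,\omega\rangle\le CD_\sigma\langle f,\omega\rangle$. Each cell therefore has $g_\sigma$-mass at most $CD_\sigma\min(r_\sigma,R)^2$.

The rows of $K$ belonging to different cells have supports with bounded overlap. By (17),

$$\|K^\top g_\sigma\|_2^2\le\frac{C\kappa_\sigma^2}{L_{spec}^2}\sum_{\text{cells}}g_\sigma(\text{cell})^2\le C\kappa_\sigma^2D_\sigma^2R^2\min\{1,R/L_{spec}\}^2.$$

If $r_\sigma>L$, the same bound follows by using a single cell.

Now $d(\sigma g)/d\sigma=K^\top g$. The Gaussian Poincaré inequality bounds the variance of the box sum by $S\,\mathbb E\|g_{\sqrt S}\|_2^2$. Its standard deviation is therefore at most

$$R+CR\int_1^\infty\kappa_\sigma D_\sigma\min\{1,R\sigma^{-2/\alpha}\}\,d\sigma.\tag{18}$$

For (i), $D_\sigma=\sigma^{-\delta_0}$. Then (18) is at most $CR^{1+\alpha(1-\delta_0)/2}$, as required.

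For (ii), take $R=L$ and divide (18) by $L^2$. Using only $D_\sigma\le1$ bounds the result by a constant, which covers $b<1$. If $b\ge1$, the first term and the range $\sigma<Le^{-b/2}$ contribute at most $Ce^{-b/4}$. On the remaining range $D_\sigma\le e^{-\delta_0b/2}$, so that range contributes at most $Ce^{-\delta_0b/2}$. The variance of the mean brightness is thus at most $Ce^{-cb}=CL^{-c/(2N)}$. $\square$
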